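\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm, bm, booktabs, thmtools, thm-restate}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}
\declaretheorem[numberwithin=section]{theorem}
\declaretheorem[sibling=theorem]{lemma}
\DeclareMathOperator{\E}{\mathbb{E}}

\begin{document}

\begin{center}
\textbf{\Large The Price of Monotonicity: Sharp Sample Complexity Barriers for Generalized Q-learning}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
\noindent Plain Q-learning is known to miss the minimax sample complexity. Step size schedules, averaging, target tables and ensembles have all been proposed to improve it. These devices share one property: raising a target never lowers an estimate. We prove that this property rules out optimality when sampling is non-adaptive and all states are treated alike.
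We construct a single non-stationary and varying-discounting Markov decision process (NVMDP), of polynomial size and with returns in $[0,1]$, on which every monotone scheme needs order $H^2/\varepsilon^2$ samples per time, state and action to find an $\varepsilon$-optimal policy. The bound is tight up to a constant for two actions, and it exceeds the unrestricted rate by the horizon $H$.
In classic discounted MDPs the barrier is $(1-\gamma)^{-4}\varepsilon^{-2}$. In average-reward MDPs it changes the exponent: monotone nonexpansive schemes have sample complexity $\widetilde\Theta(\varepsilon^{-3})$, against $\widetilde O(\varepsilon^{-2})$ without the restriction.
We also determine the trade-off between sample size and the length of a replay buffer. A monotone scheme escapes the barrier only if its buffer holds as much data as a model-based method needs in total.

\medskip
\noindent{\it Key words}: Markov Decision Processes, generalized Q-learning, sample complexity, lower bounds, experience replay
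\end{abstract}

\section{Introduction}

In Reinforcement Learning (RL), an agent must find a good policy for a Markov Decision Process (MDP) from sampled transitions. Q-learning \cite{Watkins} does this without storing a model. It turns each transition into one number, the \textit{target}, which is the reward plus the discounted value estimate of the next state. It then averages the targets.

A maximum over noisy averages is biased, and the bias accumulates along the horizon \cite{Thrun}. Much work has gone into combining the targets in better ways. This work determines how much can be gained by any combination that preserves order.

\subsection{Generalized Q-learning}

Lan et al.\ \cite{Lan} unified several bias corrections under the name \textbf{generalized Q-learning}. The agent keeps several estimation tracks and their recent histories, and a function $f$ of all these replaces the maximum. Averaged Q-learning \cite{Anschel} and Maxmin Q-learning are examples.

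Chen and Allen \cite{ChenAllen} carried the framework over to \textbf{NVMDPs}, in which the dynamics depend on time and the discount rate depends on time and on the transition. They allowed a different $f_i$ for each track, proposed further variants, and proved almost sure convergence. Their theorem gives no rate, and in their experiments additional tracks slow learning down. This leaves the question of whether some member of the family makes efficient use of its data.

\subsection{Known Sample Complexities}

In a classic MDP with discount rate $\gamma$, accuracy $\varepsilon$ requires $\widetilde\Theta((1-\gamma)^{-3}\varepsilon^{-2})$ samples per state-action pair. Here a tilde hides logarithms. Model-based methods attain this rate \cite{Azar, LiModel}. So do the variance-reduced methods of \cite{Sidford, Wainwright} for $\varepsilon\le1$, which subtract a reference value from each target. A model-free method for all $\varepsilon$ appears in \cite{FullRange}.

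The closest earlier result is due to Li et al.\ \cite{LiQ}. They confirmed a numerical observation of Wainwright \cite{Wainwright} by showing that plain Q-learning needs $\widetilde\Theta((1-\gamma)^{-4}\varepsilon^{-2})$ samples per pair to estimate $Q^*$. Their lower bound tracks the overestimation of that one update rule. It does not apply to rules built to remove overestimation.

For the average reward with bounded bias span, the optimal dependence on the accuracy is $\varepsilon^{-2}$ \cite{Zurek, Lee}. Jiao et al.\ \cite{Jiao} obtained $\varepsilon^{-3}$ for estimating the optimal gain by Q-learning, and $\varepsilon^{-5}$ for learning a policy. Rates for relative value iteration (RVI) Q-learning are studied in \cite{Kar, RVI}, and we claim no priority for that particular algorithm.

\subsection{Our Contributions}

We prove lower bounds that hold for all monotone schemes, whatever their memory and computing power. \textbf{The proofs are collected in Appendix \ref{sec:proofs}.} Throughout, $c$ and $C$ are positive absolute constants.

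\begin{itemize}
\item[$\square$] We define monotone schemes and show that they include all five Q-learning variants of \cite{ChenAllen}, with any number of tracks and any step size schedule (Section \ref{sec:frame}).

\item[$\square$] We give one NVMDP on which every monotone scheme returns a poor policy, and we prove a matching upper bound (Section \ref{sec:episodic}).

\item[$\square$] We transfer the lower bound to classic MDPs. This extends the bound of \cite{LiQ} from one update rule to all monotone ones and from value estimates to policies, with no logarithmic loss (Section \ref{sec:classic}).

\item[$\square$] We find the worst-case loss as a function of the replay buffer length (Section \ref{sec:replay}), and the exponent of $\varepsilon$ for the average reward (Section \ref{sec:average}).
\end{itemize}

The resulting numbers of samples per pair, for two actions, are as follows.
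\begin{center}
\begin{tabular}{lll}
\toprule
Setting & Monotone schemes & Unrestricted\\
\midrule
NVMDP, returns in $[0,1]$ & $\Theta(H^2\varepsilon^{-2})$ & $\widetilde O(H\varepsilon^{-2})$\\
Classic MDP & $\Omega((1-\gamma)^{-4}\varepsilon^{-2})$ & $\widetilde O((1-\gamma)^{-3}\varepsilon^{-2})$\\
Average reward, span $\le1$ & $\widetilde\Theta(\varepsilon^{-3})$ if nonexpansive & $\widetilde O(\varepsilon^{-2})$\\
\bottomrule
\end{tabular}
\end{center}

\section{The Monotone Framework}\label{sec:frame}

Preservation of order is a basic tool in convergence proofs for Q-learning \cite{Tsitsiklis}. Crandall and Tartar \cite{CT} showed that it is equivalent to nonexpansiveness for maps that commute with adding a constant. We take it as the definition of a class of algorithms. The word ``monotone'' refers here to dependence on the targets, and the estimates may rise and fall over time.

\subsection{Fundamentals}

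An NVMDP with horizon $H$ has $S$ states, actions $1,\dots,A$, and a start distribution. At times $0\le t<H$ it has transitions $p_t(s'|s,a)$, rewards $r_t(s,a,s')$ and discount rates $\gamma_{t+1}(s,a,s')\ge0$, with $\gamma_H=0$. The return is $\sum_t\Gamma_tr_t$, where $\Gamma_t=\gamma_1\cdots\gamma_t$ along the trajectory. The \textit{loss} of a policy is
\[
\mathcal L(\pi)=\E_{s_0}\big[V_0^*(s_0)-V_0^\pi(s_0)\big].
\]
We call the NVMDP \textbf{normalized} if $r_t\ge0$ and $r_t+\gamma_{t+1}\le1$ on every transition. All returns then lie in $[0,1]$.

The agent observes $N=mSA$ independent episodes in which actions are chosen uniformly at random. We call the NVMDP \textbf{balanced} if, in such an episode, every state has probability at least $1/(2S)$ at every time $t<H$. Every triple $(t,s,a)$ is then visited at least $m/2$ times in expectation, so exploration is not an obstacle.

\subsection{Monotone Schemes}

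At time $t$ of episode $k$ the agent may toss a coin $\omega_{k,t}$, for example to select a track. The coins are i.i.d.\ and independent of the episodes. The \textit{record} $h$ of $(t,s)$ before episode $k$ lists the episode number, action and coin of each earlier visit to $s$ at time $t$. Each of these visits produced a target, and $\bm y$ denotes the list of those targets.

A \textbf{monotone scheme} consists of two families of Borel functions, shared by all states.
\begin{enumerate}
\item The \textit{reports} $v_{t,k}(\omega;h,\bm y)\in[0,1]$ are nondecreasing in $\bm y$. A transition $(s,a,s')$ at time $t$ of episode $k$ produces the target
\[
r_t(s,a,s')+\gamma_{t+1}(s,a,s')\,v_{t+1,k}(\omega_{k,t};h,\bm y),
\]
where $h$ and $\bm y$ are those of $(t+1,s')$ before episode $k$.
\item The \textit{scores} $q_{t,a}(h,\bm y)\in\mathbb R$ are nondecreasing in the targets of action $a$ and do not depend on the other targets. After episode $N$, the output policy $\hat\pi$ selects the action with the highest score. Ties are broken by a fixed order, or by an independent random order.
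\end{enumerate}
No continuity or consistency is assumed. The functions may depend on $H,S,A$ and $m$.

\subsection{Special Cases}

In generalized Q-learning \cite[Algorithm 4]{ChenAllen}, a random track $i$ is selected. Its latest estimate for $(t,s,a)$ moves a fraction $\alpha\in[0,1]$ of the way to $r+\gamma f_i(\bm{\hat Q}_{t+1}(s',\cdot))$, where $\bm{\hat Q}$ contains the recent estimates of all tracks. Each $f_i$ is $1$-Lipschitz in the maximum norm, and it equals the maximum over actions when all estimates of each action agree.

\begin{restatable}{lemma}{LemSpecial}\label{lem:special}
Suppose each $f_i$ is nondecreasing. Then generalized Q-learning is a monotone scheme, for any common initial value in $[0,1]$, any step sizes determined by $t$ and the record, and any scores that are nondecreasing in the estimates of the action. The hypothesis holds whenever $f_i(\bm Q+u)=f_i(\bm Q)+u$ for all constants $u$.
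\end{restatable}

The last condition holds for NVMDP-Q-learning, Averaged Q-learning, Maxmin Q-learning, WtAvg-Q and PTMxm-Q. Monotonicity also survives iterate averaging, mini-batches, target tables refreshed at preset times, log-sum-exp backups, medians of targets, clipping, and count-based bonuses or penalties. Variance reduction and Double Q-learning are not monotone.

\section{Episodic NVMDPs}\label{sec:episodic}

Divide the training run into about $H/400$ windows. A terminal reward can influence the first decision only through a chain of $H$ targets, each formed after the previous one. Most links of such a chain therefore stay inside one window. We build two environments with different optimal values that look almost alike to any state within one window.

\subsection{Two Random Walks}

The construction uses two priors with equal means and different expected positive parts. This device comes from lower bounds for nonsmooth functionals \cite{LNS, CaiLow}. Fix integers $n\ge H\ge400$ and put
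\[
\sigma=400\sqrt n,\qquad \delta=\frac{10^{-5}}{\sqrt{nH}},\qquad R=\Big\lceil\frac\sigma\delta\Big\rceil+400 .
\]
Let $\psi(u)$ be $\lfloor u\rfloor$ clipped to $[-R,R]$. Let $\nu^+$ be uniform on $\{-20,20,400\}$. Let $\nu^-$ have mass $2/3$ at $0$ and mass $1/3$ at $400$.

In \textbf{walk $\theta\in\{+,-\}$}, a state has a position $x\in\mathbb Z$ and a drift $\Delta\sim\nu^\theta$, drawn afresh at each step. Action $a$ moves the position to
\begin{equation}\label{eq:step}
x+\psi(\zeta),\qquad \zeta\sim\mathcal N\big(\Delta\,\mathbf 1\{a=1\},\,\sigma^2\big).
\end{equation}
The walk succeeds if its position is positive after $H-1$ steps. Walk $+$ starts at $0$ and walk $-$ starts at $2H$. Despite this handicap, walk $+$ is the better one.

\begin{restatable}{lemma}{LemGap}\label{lem:gap}
The optimal success probabilities satisfy $p^+-p^-\ge10^{-3}\sqrt{H/n}$.
\end{restatable}

The next lemma compares repeated visits to a single state in the two walks.

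\begin{restatable}{lemma}{LemCouple}\label{lem:couple}
Fix a finite list of visits $j$ with their actions. Mark some visits as recent, at most $n$ of them with action $1$. For each $\theta$, draw one drift $\Delta^\theta\sim\nu^\theta$ and then independent variables $\zeta_j^\theta$ as in \eqref{eq:step}. The two experiments can be coupled so that
\[
\psi(\zeta_j^+)-\psi(\zeta_j^-)\le
\begin{cases}1&\text{if $j$ is recent,}\\ 400&\text{otherwise.}\end{cases}
\]
\end{restatable}

A chain of targets has at most $H$ links inside windows and at most $H/400$ links across windows. By Lemma \ref{lem:couple}, walk $+$ gains at most $2H$ along the chain, which never overcomes its handicap. A monotone scheme therefore sees the worse walk as at least as good.

\subsection{The Lower Bound}

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
Let $H\ge400$, $A\ge2$, $m\ge1$ and $S\ge(HAm)^C$ be integers. There is a normalized, balanced NVMDP on which every monotone scheme satisfies
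\[
\E\mathcal L(\hat\pi)\ge c\,\min\Big\{1,\frac H{\sqrt m}\Big\}.
\]
\end{restatable}

The NVMDP does not depend on the scheme, so the bound holds even for a scheme tuned to it. Its rewards and discount rates take only the values $0$ and $1$.

\subsection{Matching Upper Bounds}

The upper bounds use empirical backward induction. Starting from $\hat V_H=0$, it sets $\hat Q_t(s,a)$ to the sample mean of $r_t+\gamma_{t+1}\hat V_{t+1}(s')$, or to $0$ if there is no sample, and sets $\hat V_t=\max_a\hat Q_t$. The analysis combines the total variance argument of \cite{Azar} with a change of measure that avoids a factor $\log S$.

\begin{restatable}{lemma}{LemBack}\label{lem:back}
Consider a normalized NVMDP and a number $\ell>0$. Suppose the data used at different times are independent. Suppose also that the samples of each $(t,s,a)$ are i.i.d.\ from $p_t(\cdot|s,a)$ given their number, and that this number is below $\ell$ with probability at most $e^{-\ell/4}$. Then the greedy policy of empirical backward induction has $\E\mathcal L(\hat\pi)\le5\sqrt{H\log(3A)/\ell}$.
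\end{restatable}

\begin{restatable}{theorem}{ThmUpper}\label{thm:upper}
On every normalized, balanced NVMDP:\\
(1) NVMDP-Q-learning with a suitable step size schedule has
$\E\mathcal L(\hat\pi)\le15H\sqrt{\log(3A)/m}$.\\
(2) Backward induction on stored transitions has
$\E\mathcal L(\hat\pi)\le10\sqrt{H\log(3A)/m}+SAHe^{-m/16}$.
\end{restatable}

The schedule in (1) is that of phased Q-learning \cite{KS}. For a fixed number of actions, one track already attains the best worst-case rate of any monotone scheme. An ensemble can improve that rate by a constant factor at most.

\section{Synchronous Sampling}

We now turn to the sampling model of \cite{LiQ}. In each of $m$ \textit{sweeps}, every state-action pair receives one independent transition.

\subsection{Classic MDPs}\label{sec:classic}

A \textbf{synchronous monotone scheme} forms in sweep $k$ the targets
\begin{equation}\label{eq:sync}
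y_k(s,a)=r+\gamma\,v_{k,a}\big(\bm y_{<k}(s')\big).
\end{equation}
Here $\bm y_{<k}(s')$ lists the earlier targets of the sampled next state, and $v_{k,a}$ is any nondecreasing real function. Scores and the policy $\hat\pi$ are defined as before, and $\hat Q$ denotes the table of final scores. The functions may be random, provided they are shared by all states and independent of the data.

\begin{restatable}{theorem}{ThmClassic}\label{thm:classic}
Let $1-1/400\le\gamma<1$, $A\ge2$ and $m\ge1$. There is a classic MDP with rewards in $\{0,1\}$ and at most $(Am/(1-\gamma))^C$ states such that, for every synchronous monotone scheme, with probability at least $1/2$,
\[
\min\big\{\|V^*-V^{\hat\pi}\|_\infty,\ \|\hat Q-Q^*\|_\infty\big\}\ge c\,\min\Big\{\frac1{1-\gamma},\ \frac1{(1-\gamma)^2\sqrt m}\Big\}.
\]
\end{restatable}

Accuracy $\varepsilon<c/(1-\gamma)$ thus requires $m=\Omega((1-\gamma)^{-4}\varepsilon^{-2})$. By the upper bound of \cite{LiQ}, plain Q-learning is an optimal monotone estimator of $Q^*$ for $\varepsilon\le1$, up to logarithms.

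\subsection{Experience Replay}\label{sec:replay}

Replay recomputes the target of a stored transition from newer estimates. Guarantees for particular replay algorithms appear in \cite{Szlak, Agarwal}. We treat all monotone uses of a first-in, first-out buffer.

Consider a normalized NVMDP in which each sweep samples every $(t,s,a)$. In a \textbf{monotone scheme with buffer $d$}, each sweep is followed by a preset number of rounds. In each round, every transition from the last $d$ sweeps produces a new target $r\bm1+\gamma\bm v$. The report $\bm v$ is a vector of any dimension. It is a coordinatewise nondecreasing function of all targets formed at the next state in earlier rounds, and this function may depend on $t$ and on the round. Scores are as before. The states may also use private i.i.d.\ coins. This model includes uniform replay and ensembles whose members share their samples.

\begin{restatable}{theorem}{ThmReplay}\label{thm:replay}
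Let $H\ge400$, $A\ge2$ and $1\le d\le m$. There is a finite normalized NVMDP on which every monotone scheme with buffer $d$ has
\[
\E\mathcal L(\hat\pi)\ge c\,\min\bigg\{1,\sqrt{\frac H{d+m/H}}\bigg\}.
\]
One such scheme has $\E\mathcal L(\hat\pi)\le9\sqrt{H\log(3A)/(d+m/H)}$ on every normalized NVMDP.
\end{restatable}

For fixed $A$ and small $\varepsilon$, loss $\varepsilon$ is therefore attainable exactly when $m\gtrsim H^2/\varepsilon^2$ or $d\gtrsim H/\varepsilon^2$. A much shorter buffer gains only a constant factor, however often it is replayed. The hard instance here has a number of states exponential in $H$, and both bounds are independent of $S$.

\subsection{Average Reward}\label{sec:average}

Consider a stationary MDP with possibly random rewards in $[0,1]$. We say that it has \textit{span at most $1$} if the optimality equation
\[
g^*+h^*(s)=\max_a\E[r+h^*(s')\mid s,a]
\]
has a solution with $0\le h^*\le1$. The constant $g^*$ is the optimal gain. We use \eqref{eq:sync} with $\gamma=1$, so any discounting chosen by the algorithm is part of $v_{k,a}$. A scheme is \textbf{nonexpansive} if each $v_{k,a}$ is $1$-Lipschitz in the maximum norm.

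\begin{restatable}{theorem}{ThmAverage}\label{thm:average}
(1) Let $m\ge C$. For every nonexpansive synchronous monotone scheme with two actions, there is a communicating MDP with at most $m^2$ states, deterministic transitions and span at most $1$ on which the expected gain of $\hat\pi$ is at most $g^*-c\,(m\log m)^{-1/3}$.\\
(2) For $0<\varepsilon<1/2$, one such scheme with $m\le C\varepsilon^{-3}\log(1/\varepsilon)\log(SA/\varepsilon)$ attains gain at least $g^*-4\varepsilon$, with probability at least $1-\varepsilon$, on every MDP with $S$ states, $A$ actions and span at most $1$.
\end{restatable}

On the MDPs in (1), planning with the empirical mean rewards loses only $O(\sqrt{(\log m)/m})$, by Hoeffding's inequality. Part (1) also applies to synchronous RVI Q-learning, whose iterates differ from those of undiscounted Q-learning by a constant vector.

\section{Conclusions and Future Work}

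Ensembles, averaging and step size tuning cannot close the gap between Q-learning and the minimax rate as long as they preserve order. In the sampling models studied here, an optimal algorithm must leave the monotone framework, as variance reduction does, or keep its data, as model-based methods do.

Three questions remain open. First, our lower bounds assume non-adaptive sampling, so they do not cover $\varepsilon$-greedy or optimistic exploration. Second, the hard instances grow with $m$, and we do not know how few states suffice. Third, we do not know whether Theorem \ref{thm:replay} holds with polynomially many states when the reports are scalars.

\appendix
\section{Appendix}
\subsection{Proofs}\label{sec:proofs}

We write $\Phi$ and $\varphi$ for the standard normal distribution function and density. A law on $\mathbb R$ is identified with its distribution function $G$, and $G^{-1}$ is its quantile function. The stochastic order $G\preceq G'$ means $G\ge G'$ pointwise, or equivalently $G^{-1}\le G'^{-1}$. The point mass at $u$ is $[u]$.

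\LemSpecial*
\noindent\textbf{Proof of Lemma \ref{lem:special}:}
Each stored estimate of $(t,s,a)$ is a convex combination of the initial value and the targets of action $a$, with weights determined by the record. Take the selected track $i$ as the coin, and $f_i$ applied to the stored estimates as the report. This report is nondecreasing in the targets. It lies in $[0,1]$ because $f_i$ is nondecreasing and fixes constants.

The last claim is the argument of \cite{CT}. If $\bm Q\le\bm Q'$ and $u=\|\bm Q'-\bm Q\|_\infty$, then
\[
f_i(\bm Q)+u-f_i(\bm Q')=f_i(\bm Q+u)-f_i(\bm Q')\le\|\bm Q+u-\bm Q'\|_\infty\le u.\quad\blacksquare
\]

\LemGap*
\noindent\textbf{Proof of Lemma \ref{lem:gap}:}
By backward induction, the optimal value is nondecreasing in the position. It is therefore optimal to take action $1$ exactly when $\Delta>0$.

Let $T=H-1$ and $\tau=\sigma\sqrt T$. Let $D^\theta$ be the sum of the positive parts of $T$ independent drifts from $\nu^\theta$. Matching $(-20,20,400)$ with $(0,0,400)$ gives a coupling in which
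\[
0\le D^-\le D^+\le400T\le\tau,\qquad \E[D^+-D^-]=20T/3 .
\]
By Markov's inequality, clipping occurs with probability at most $\delta$ per step. Rounding lowers each step by less than $1$. Hence
\[
p^+\ge\E\Phi\Big(\frac{D^+-H}\tau\Big)-H\delta,\qquad
p^-\le\E\Phi\Big(\frac{D^-+2H}\tau\Big)+H\delta .
\]
The slope of $\Phi$ is at most $\varphi(0)$ everywhere and at least $\varphi(1)$ on $[0,1]$. Since $H\ge400$,
\[
p^+-p^-\ge\frac{20T\varphi(1)/3-3H\varphi(0)}\tau-2H\delta
\ge\Big(\frac{0.41}{400}-2\cdot10^{-5}\Big)\sqrt{\frac Hn}.\quad\blacksquare
\]

\LemCouple*
\noindent\textbf{Proof of Lemma \ref{lem:couple}:}
Add dummy visits so that exactly $n$ recent visits have action $1$. Let $400Z^\theta$ be the mean of their variables $\zeta_j^\theta$. Then $Z^\theta$ is $\Delta^\theta/400$ plus an independent standard normal. Denote its law by $F^\theta$, and put $\kappa=1/400$. We have
\[
3\big(F^-(z)-F^+(z)\big)=\int_0^{1/20}\big(\varphi(z-u)-\varphi(z+u)\big)\,du
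=\int_0^{1/20}2\varphi(z)e^{-u^2/2}\sinh(zu)\,du .
\]
This is nonpositive for $z\le0$. For $z>0$, convexity gives $2\sinh(zu)\le ue^z$, so it is at most
\[
\tfrac12\kappa\,\varphi(z)e^z=\tfrac12\sqrt e\,\kappa\,\varphi(z-1)\le0.83\,\kappa\,\varphi(z-1).
\]
For $z>0$, the atom of $\nu^-$ at $400$ gives
\[
3\big(F^-(z)-F^-(z-\kappa)\big)\ge\int_0^\kappa\varphi(z-1-u)\,du\ge e^{-\kappa-\kappa^2/2}\kappa\,\varphi(z-1)\ge0.99\,\kappa\,\varphi(z-1).
\]
Thus $F^+(z)\ge F^-(z-\kappa)$ for all $z$, and we can couple the means so that $400Z^+\le400Z^-+1$.

Draw each $\Delta^\theta$ from its conditional law given $Z^\theta$. The deviations of the $n$ Gaussian variables from their mean are independent of $(\Delta^\theta,Z^\theta)$, and their law does not depend on $\theta$. Use the same deviations in both experiments, so that $\zeta_j^+\le\zeta_j^-+1$ for these visits.

For every other visit, use the same centered noise in both experiments. Then $\zeta_j^+-\zeta_j^-$ is $0$ if the action is not $1$, and it is $\Delta^+-\Delta^-\le400$ otherwise. Finally, $\psi$ is nondecreasing and $\psi(u+i)\le\psi(u)+i$ for integers $i\ge0$. $\blacksquare$

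\ThmMain*
\noindent\textbf{Proof of Theorem \ref{thm:main}:}
Take $n=\lceil\max\{H,4800m/H\}\rceil$, so that $\sqrt{H/n}\ge\frac1{70}\min\{1,H/\sqrt m\}$.

\medskip\noindent\textit{Step 1: the NVMDP.}
We first define a process on \textit{types}. At time $0$ the type is uniform on $\{o_1,o_2,\bot\}$. At times $1\le t<H$ the types are $\top$, $\bot$, and the walk types $(\theta,x,\Delta)$ with $|x|\le2H+(t-1)R$ and $\Delta$ in the support of $\nu^\theta$. At time $H$ the types are $\top$ and $\bot$.

To \textit{enter} $(\theta,x)$ at a time $t<H$ means the following. With probability $2\delta$ the process leaks, to $\bot$ if $\theta=+$ and to $\top$ if $\theta=-$. Otherwise it moves to $(\theta,x,\Delta)$ with $\Delta\sim\nu^\theta$. To enter $(\theta,x)$ at time $H$ means moving to $\top$ if $x>0$ and to $\bot$ otherwise. The transitions are these.
\begin{itemize}
\item From $o_j$, action $j$ enters $(+,0)$ and all other actions enter $(-,2H)$.
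\item From $(\theta,x,\Delta)$, the process enters $(\theta,x+\psi(\zeta))$, with $\zeta$ as in \eqref{eq:step}.
\item From $\top$ or $\bot$, it moves to $\bot$ with probability $1-1/H$, and otherwise to a uniformly random type of the next time.
\end{itemize}
In the first two cases, $(r,\gamma)$ is $(1,0)$ on a move to $\top$, $(0,0)$ on a move to $\bot$, and $(0,1)$ otherwise. In the third case it is $(0,0)$.

Leaks change the value of each walk by at most $2\delta H$. By Lemma \ref{lem:gap}, any action other than $j$ at $o_j$ therefore loses at least $9\cdot10^{-4}\sqrt{H/n}$.

Let $K$ be the largest number of types at any time. Under uniform actions, the third rule ensures that each type $z$ at time $t$ has probability $\rho_t(z)\ge\rho:=1/(9HK)$. At each time, divide the $S$ states among the types so that the number of states of type $z$ is within $1$ of $S\rho_t(z)$. Given its type, the start state or next state is chosen uniformly.

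The numbers $K$, $1/\rho$ and $1/\delta$ are bounded by polynomials in $H$ and $m$. For $C$ large, each type has at least $L:=S\rho/2\ge4mA/\delta$ states. The probability of each state then differs from $1/S$ by at most $1/(SL)$. The NVMDP is thus normalized and balanced.

An \textit{ideal record} before episode $k$ includes each earlier episode independently with probability $1/S$, with a uniform action and a fresh coin. The actual record of any state differs from an ideal one in total variation by at most
\begin{equation}\label{eq:tv}
N/(SL)=mA/L\le\delta/4 .
\end{equation}

\medskip\noindent\textit{Step 2: reference laws.}
Fix a monotone scheme. We define deterministic laws $G_{t,k}^{\omega,x}$ for every coin value $\omega$ and every $x\in\mathbb Z$. Start with $G_{H,k}^{\omega,x}=[\mathbf 1\{x>0\}]$.

For $1\le t<H$, draw an ideal record $h=(k_j,a_j,\omega_j)_j$ before episode $k$. Draw one drift from $\nu^-$, variables $\zeta_j$ as in \eqref{eq:step}, and independent uniform variables $U_j$. Let $F_{t,k}^{\omega,x}$ be the law of $v_{t,k}(\omega;h,\bm y)$, where
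\begin{equation}\label{eq:ref}
y_j=\big(G_{t+1,k_j}^{\omega_j,\,x+\psi(\zeta_j)}\big)^{-1}(U_j).
\end{equation}
Then set
\[
G_{t,k}^{\omega,x}=\delta[0]+\delta[1]+(1-2\delta)F_{t,k}^{\omega,x}.
\]
The reports are monotone, so backward induction shows that these laws are stochastically nondecreasing in $x$.

In the actual run, condition on the episodes before $k$, their coins, and $\omega=\omega_{k,t-1}$. Let $\hat G_{t,k}^{\theta,x}$ be the conditional law of the target produced by entering $(\theta,x)$ at time $t$ of episode $k$. For $t<H$,
\begin{equation}\label{eq:leak}
\hat G_{t,k}^{+,x}=2\delta[0]+(1-2\delta)\hat F_{t,k}^{+,x},\qquad
\hat G_{t,k}^{-,x}=2\delta[1]+(1-2\delta)\hat F_{t,k}^{-,x}.
\end{equation}
Here $\hat F_{t,k}^{\theta,x}$ is the law of the current report of a uniform state of type $(\theta,x,\Delta)$, with $\Delta\sim\nu^\theta$. Each state has weight at most $1/L$ in it.

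Define the number of windows, the window of episode $k$, and a slack by
\[
J=\lfloor H/400\rfloor,\qquad w(k)=\lceil kJ/N\rceil,\qquad e_{t,k}=H-t+400\,w(k)\le2H .
\]
Let $E_t$ be the event that, for all $k\le N$ and $|x|\le2H+(t-1)R$, with $\omega=\omega_{k,t-1}$,
\begin{equation}\label{eq:sandwich}
\hat G_{t,k}^{+,x}\preceq G_{t,k}^{\omega,\,x+e_{t,k}}\qquad\text{and}\qquad G_{t,k}^{\omega,x}\preceq\hat G_{t,k}^{-,x}.
\end{equation}
The event $E_H$ is certain. Steps 3 to 5 show that $P(E_{t+1}\setminus E_t)\le1/(4H)$ for $1\le t<H$, which gives $P(E_1)\ge3/4$.

\medskip\noindent\textit{Step 3: surrogate targets.}
Fix $t$. Suppose episode $k$ is at a state of type $(\theta,x,\Delta)$ at time $t$ and draws $\zeta$. Put $x'=x+\psi(\zeta)$. Given the earlier episodes and $(s_t,a_t,\omega_{k,t},\zeta)$, the target has law $\hat G_{t+1,k}^{\theta,x'}$. By the randomized probability integral transform, it equals $(\hat G_{t+1,k}^{\theta,x'})^{-1}(U)$, where $U$ is uniform and independent of this conditioning. At other states set $\zeta=U=0$. Since actions do not depend on the past, the tuples
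\[
W_k=(s_t,a_t,\omega_{k,t},\zeta,U),\qquad k=1,\dots,N,
\]
are i.i.d.

Define the \textit{surrogate target} as the $U$-quantile of the reference law $G_{t+1,k}$ with coin $\omega_{k,t}$, taken at position $x'+e_{t+1,k}$ if $\theta=+$ and at position $x'$ if $\theta=-$. It is a function of $W_k$ alone. Define $\tilde F_{t,k}^{\theta,x}$ like $\hat F_{t,k}^{\theta,x}$, with the reports computed from the surrogate targets.

On $E_{t+1}$, the surrogates are at least the actual targets when $\theta=+$, and at most the actual targets when $\theta=-$. By monotonicity,
\begin{equation}\label{eq:surr}
\hat F_{t,k}^{+,x}\preceq\tilde F_{t,k}^{+,x}\quad\text{and}\quad\tilde F_{t,k}^{-,x}\preceq\hat F_{t,k}^{-,x}\qquad\text{on }E_{t+1}.
\end{equation}

\medskip\noindent\textit{Step 4: means.}
Fix $k$ and $x$, and condition on $\omega=\omega_{k,t-1}$, which is independent of $W_1,\dots,W_{k-1}$. With ideal records, the mean of $\tilde F_{t,k}^{-,x}$ would be exactly $F_{t,k}^{\omega,x}$. By \eqref{eq:tv},
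\begin{equation}\label{eq:meanminus}
\E\tilde F_{t,k}^{-,x}\le F_{t,k}^{\omega,x}+\delta/4\quad\text{pointwise}.
\end{equation}

For $\theta=+$, call a visit $j$ of an ideal record recent if $w(k_j)=w(k)$. The number of recent visits with action $1$ is binomial, with mean at most $m/J\le800m/H\le n/6$. By Chernoff's bound, it exceeds $n$ with probability at most $2^{-n}\le\delta/4$.

When it does not exceed $n$, apply Lemma \ref{lem:couple}. The difference $e_{t,k}-e_{t+1,k_j}$ equals $1$ for recent visits and exceeds $400$ for the others. So for every $j$,
\[
x+\psi(\zeta_j^+)+e_{t+1,k_j}\le(x+e_{t,k})+\psi(\zeta_j^-).
\]
With the same record and the same $U_j$, each surrogate target is then at most the target \eqref{eq:ref} for position $x+e_{t,k}$. The reports are ordered in the same way. Together with \eqref{eq:tv}, this gives
\begin{equation}\label{eq:meanplus}
\E\tilde F_{t,k}^{+,x}\ge F_{t,k}^{\omega,\,x+e_{t,k}}-\delta/2\quad\text{pointwise}.
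\end{equation}

\medskip\noindent\textit{Step 5: fluctuations.}
Changing one $W_{k'}$ affects the surrogate reports of at most two states. It therefore changes $\tilde F=\tilde F_{t,k}^{\theta,x}$ by at most $2/L$. By McDiarmid's inequality,
\[
P\big(|\tilde F(u)-\E\tilde F(u)|>\delta/4\big)\le2\exp\big(-\delta^2L^2/(32N)\big),
\]
and the same holds for left limits. Apply both bounds at the quantiles of $\E\tilde F$ whose levels are multiples of $\delta/4$, and take a union bound over $k,\theta,x$. We obtain $\|\tilde F-\E\tilde F\|_\infty\le\delta/2$ in all cases, except with probability at most
\[
\frac{16NK}\delta\exp\Big(-\frac{\delta^2\rho^2S}{128\,mA}\Big).
\]
This is at most $1/(4H)$ for all $S\ge(HAm)^C$, if $C$ is large enough.

Outside this exceptional event and on $E_{t+1}$, \eqref{eq:surr}--\eqref{eq:meanplus} give
\[
\hat F_{t,k}^{+,x}\ge F_{t,k}^{\omega,\,x+e_{t,k}}-\delta,\qquad \hat F_{t,k}^{-,x}\le F_{t,k}^{\omega,x}+\delta .
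\]
The leaks absorb these errors. By \eqref{eq:leak}, on $[0,1)$ we have
\[
\hat G_{t,k}^{+,x}\ge\delta+(1-2\delta)F_{t,k}^{\omega,\,x+e_{t,k}},\qquad
\hat G_{t,k}^{-,x}\le\delta+(1-2\delta)F_{t,k}^{\omega,x}.
\]
All these laws are supported on $[0,1]$, so this is \eqref{eq:sandwich}.

\medskip\noindent\textit{Step 6: the first decision.}
Since $e_{1,k}\le2H$, on $E_1$ we have, for all $k$ and with $\omega=\omega_{k,0}$,
\[
\hat G_{1,k}^{+,0}\preceq G_{1,k}^{\omega,2H}\preceq\hat G_{1,k}^{-,2H}.
\]
At a state of type $o_j$, write each target as a quantile as in Step 3, and replace it by the same quantile of $G_{1,k}^{\omega,2H}$. On $E_1$ this can only raise the score of action $j$ and lower the other scores. If the scheme selects $j$, it therefore still does so after the replacement.

With an ideal record, the replaced data have a law that does not depend on $j$. Let $\beta_a$ be the probability of selecting action $a$ under this law. The scheme errs at a state of type $o_j$ with probability at least $1-\beta_j-\delta/4-1/4$. Since $\beta_1+\beta_2\le1$, these two bounds sum to at least $0.49$. Each type $o_j$ has start probability $1/3$, so
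\[
\E\mathcal L(\hat\pi)\ge\frac{0.49}3\cdot9\cdot10^{-4}\sqrt{H/n}.\quad\blacksquare
\]

\LemBack*
\noindent\textbf{Proof of Lemma \ref{lem:back}:}
Put $B=H\log(3A)$. We may assume $\ell\ge16B$, since the loss is at most $1$. Then $\lambda:=\sqrt{\ell B}\le\ell/4$.

Given the data of later times, the target $r_t+\gamma_{t+1}\hat V_{t+1}(s')$ lies in $[0,1]$. Let $z_t(s,a)$ be its variance, and let $\epsilon_t(s,a)$ be $\hat Q_t(s,a)$ minus its mean. Let $0\le u\le\lambda$. With at least $\ell$ samples, the inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E e^{\pm u\epsilon_t}\le e^{u^2z_t/\ell}$. Hence, conditionally on the later data,
\[
\E\exp\big(u|\epsilon_t|-u^2z_t/\ell\big)\le2+e^{u-\ell/4}\le3 .
\]

For a fixed trajectory, put $X=\sum_t(\lambda\Gamma_t|\epsilon_t|-\lambda^2\Gamma_t^2z_t/\ell)$, with each term evaluated at $(s_t,a_t)$. Integrating out the data of times $0,1,\dots$ in turn gives $\E e^X\le3^H$. Under any policy, a trajectory is at most $A^H$ times as likely as under uniform actions. So $\E e^X\le(3A)^H$ for a fresh trajectory of $\hat\pi$. For that trajectory put
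\[
\mathcal E=\E\sum_t\Gamma_t|\epsilon_t|,\qquad\mathcal V=\E\sum_t\Gamma_t^2z_t .
\]
Jensen's inequality gives $\lambda\mathcal E-\lambda^2\mathcal V/\ell\le B$.

Given the data, the process $M_t=\sum_{i<t}\Gamma_ir_i+\Gamma_t\hat V_t(s_t)$ lies in $[0,1]$. The conditional mean of $M_{t+1}$ is $M_t-\Gamma_t\epsilon_t$, and its conditional variance is $\Gamma_t^2z_t$. Telescoping $\E M_t^2$ gives $\mathcal V\le1+2\mathcal E$. As $2\lambda/\ell\le1/2$, it follows that $\mathcal E\le4\sqrt{B/\ell}$. Telescoping $\E M_t$ gives $\E[\hat V_0(s_0)-V_0^{\hat\pi}(s_0)]\le\mathcal E$.

Finally, convexity of the maximum and backward induction give $\E\hat V_t\ge V_t^*-(H-t)e^{-\ell/4}$. The lemma follows because $He^{-\ell/4}\le4H/\ell\le\sqrt{B/\ell}$. $\blacksquare$

\ThmUpper*
\noindent\textbf{Proof of Theorem \ref{thm:upper}:}
(1) We may assume $m\ge H^2$. Form $H$ consecutive phases of $\lfloor N/H\rfloor$ episodes. For $(t,s,a)$, use step size $1/j$ at its $j$-th visit in phase $H-t$, and step size $0$ in all other episodes. With initial value $0$, this is empirical backward induction on independent data. Each count is binomial with mean at least $m/(4H)$. By Chernoff's bound, Lemma \ref{lem:back} applies with $\ell=m/(8H)$.

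(2) Draw in advance an independent i.i.d.\ sequence of next states for each $(t,s,a)$, and let successive visits read it in order. Lemma \ref{lem:back} applies to the first $\lceil m/4\rceil$ entries of these sequences. By Chernoff's bound, all those entries are observed except with probability at most $SAHe^{-m/16}$. $\blacksquare$

\ThmClassic*
\noindent\textbf{Proof of Theorem \ref{thm:classic}:}
Condition on the randomness of the scheme. Put $H=\lfloor1/(1-\gamma)\rfloor$, and take $n$ as in the proof of Theorem \ref{thm:main}. The states are $o_1$, $o_2$, two absorbing states $\top$ and $\bot$, and $L$ copies of each walk type for each $1\le t<H$. Transitions from non-absorbing states are as in Step 1. State $\top$ pays $1$ at every step, and all other rewards are $0$.

Since $\gamma^H\ge1/3$, a wrong action at $o_j$ loses at least
\begin{equation}\label{eq:discgap}
\frac{\gamma^H(p^+-p^-)-4\delta H}{1-\gamma}\ge\frac{2\cdot10^{-4}}{1-\gamma}\sqrt{\frac Hn}.
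\end{equation}

The targets at $\top$ and $\bot$ are deterministic. Induction on $k$ shows that $y_k(\bot,a)\le y_k(s,a)\le y_k(\top,a)$ for all $s$. Hence the target of a non-absorbing state lies between
\[
\underline y_{k,a}=\gamma\,v_{k,a}(\bm y_{<k}(\bot))\qquad\text{and}\qquad\overline y_{k,a}=\gamma\,v_{k,a}(\bm y_{<k}(\top)).
\]
These are exactly the targets produced by moves to $\bot$ and $\top$. Steps 2 to 6 now apply with the following changes.
\begin{itemize}
\item Sweeps replace episodes, so $w(k)=\lceil kJ/m\rceil$. The action $a$ whose target is being formed replaces the coin, and \eqref{eq:sandwich} is required for every $a$.
\item The function $\gamma v_{k,a}$ replaces the report, and $\underline y_{k,a},\overline y_{k,a}$ replace the endpoints $0,1$.
\item Both the actual and the ideal record contain every earlier sweep with every action. The error \eqref{eq:tv} vanishes, and at most $m/J\le n$ recent visits have action $1$.
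\item The pairs $(\zeta,U)$ are independent across states, actions and sweeps, so the surrogate reports of different states are independent. Hoeffding's inequality gives the bound $2e^{-\delta^2L/8}$ in Step 5, and a polynomial $L$ suffices.
\end{itemize}

After the replacement in Step 6, the choices at $o_1$ and $o_2$ are independent and identically distributed. Both are correct with probability $\beta_1\beta_2\le1/4$. Since $P(E_1)\ge3/4$, the actual scheme errs at one of these states with probability at least $1/2$. Its policy then loses at least \eqref{eq:discgap} there. Some score at that state also differs from $Q^*$ by at least half of \eqref{eq:discgap}. $\blacksquare$

\ThmReplay*
\noindent\textbf{Proof of Theorem \ref{thm:replay}:}
Take $n=\lceil\max\{H,\,d+800m/H\}\rceil$. Use the NVMDP of Step 1 without leaks, with $L$ states per walk type, and with the start uniform on $\{o_1,o_2\}$.

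Unroll the samples below $o_j$ into a tree of depth $H$ in which each inner node has $Am$ children. For $L$ large enough, the inner nodes at each depth are distinct states with probability at least $3/4$. The tree is then within total variation $1/4$ of an ideal tree, in which every node has its own independent drift, steps and coins.

Give the root the deadline $m$. At a node with deadline $k$, delete the children sampled after sweep $k$, and give a child sampled in sweep $i\le k$ the deadline $\min\{k,i+d-1\}$. All transitions before the last have $(r,\gamma)=(0,1)$. By induction from the leaves, the targets that a node forms up to its deadline are nondecreasing functions of the terminal rewards in its remaining subtree. Given the coins, these functions do not depend on the positions or drifts.

Put $J=\lfloor H/400\rfloor$ and $w(k)=\lceil kJ/m\rceil$. Call a child recent if its deadline lies in the same window as the deadline of its parent. A node has at most $m/J+d\le n$ recent children per action.

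Apply Lemma \ref{lem:couple} independently at each inner node below action $j$ of the root. This couples the subtrees of walk $+$ with subtrees of walk $-$. Deadlines do not increase along a branch, so a branch contains at most $J$ children that are not recent. Along it, walk $+$ gains at most $H+400J\le2H$. Every terminal reward of walk $+$ is therefore at most the corresponding reward of walk $-$.

Thus replacing walk $+$ by walk $-$ can only raise the score of action $j$. After the replacement, the law of the data does not depend on $j$. The scheme is therefore correct at $o_j$ with probability at most $\beta_j+1/4$, where $\beta_1+\beta_2\le1$. By Lemma \ref{lem:gap}, $\E\mathcal L(\hat\pi)\ge\frac14\cdot10^{-3}\sqrt{H/n}$.

For the upper bound, let $\ell=\max\{d,\lfloor m/H\rfloor\}\ge(d+m/H)/3$. If $\ell=d$, run backward induction on the buffer in $H$ rounds after the last sweep. Otherwise use $H$ phases of $\ell$ sweeps, as in Theorem \ref{thm:upper}. Both schemes are monotone, and Lemma \ref{lem:back} applies. $\blacksquare$

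\ThmAverage*
\noindent\textbf{Proof of Theorem \ref{thm:average}:}
(1) Let $b=\lceil C_0\log m\rceil$ for a large constant $C_0$. Let $J$ be the least integer with $2b^2J^3\ge m$. Put
\[
H=80bJ=O\big((m\log m)^{1/3}\big),\qquad \eta=1/H .
\]
Cover the sweeps by $J$ consecutive windows of $n=2b^2J^2$ sweeps, adding unused sweeps at the end. Let $w(k)\in\{1,\dots,J\}$ be the window of sweep $k$.

\medskip\noindent\textit{The MDP.}
Arrange $m$ gadgets in a ring. Each has a root and two corridors of $H$ states, labelled $+$ and $-$, which both end at the next root. In a corridor state with drift $\Delta$, both actions move forward. Their rewards are $\frac12+\xi+\Delta$ and $\frac12+\xi-\Delta$, clipped to $[0,1]$, with fresh noise $\xi\sim\mathcal N(0,1/4)$ for every sample. Drifts are $0$ in corridor $-$. In corridor $+$ they are $\pm\eta$, with independent uniform signs. The better action there has mean reward $\frac12+\mu$, where $\eta/2\le\mu\le\eta$.

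At each root, an independent uniformly random action $j$ leads to corridor $+$ and pays $\frac12+\mu$. The other action leads to corridor $-$ and pays $\frac12+\mu+\frac18$. The optimality equation holds with $g^*=\frac12+\mu$, with bias $1-i\mu$ at distance $i$ from the end of corridor $-$, and with bias $1$ elsewhere. The span is thus at most $1$. A wrong choice at a root costs $H\mu-\frac18\ge\frac38$ per lap.

Fix one gadget, and condition on the randomness of the scheme. Information travels at most one edge per sweep. The reports of the next root are therefore independent of this gadget's samples, signs and action $j$, and we condition on them too. Compare corridor $+$ with a copy that has the same noise and zero drifts. We claim that, with probability at least $3/4$, every report of the first state of corridor $+$ exceeds that of the copy by at most $1/8$.

\medskip\noindent\textit{One block.}
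Cut the corridor into blocks of $b$ states. Suppose that, for some $e\ge0$, the reports of the state just after a block exceed those in the copy by at most $e+\eta b\,w(k)$ in every sweep $k$. For the last block this holds with $e=0$.

Fix a window $w$. Define a hybrid block that receives the incoming reports of the copy and has the drifts switched on only during window $w$. Monotonicity and nonexpansiveness give $v(\bm y)\le v(\bm y')+\|(\bm y-\bm y')_+\|_\infty$. By induction on $i\le b$, the reports of the $i$-th state from the end of the block exceed those of the hybrid by at most
\[
e+\eta b(w-1)+i\eta\ \text{ before window }w,\qquad e+\eta bw\ \text{ during window }w .
\]

For each state $i$ of the block, let $Z_i$ be half the difference between the mean noises of the two actions in window $w$. The $Z_i$ are independent centered normals with standard deviation $(8n)^{-1/2}=20\eta$. They are independent of the remaining orthogonal components of the noise. Condition on those components and on the incoming reports of the copy.

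A given outgoing report of the block in window $w$ then equals $\Psi(\bm Z)$ in the copy and $\Psi(\bm Z+\bm\Delta)$ in the hybrid. Here $\Psi$ is $1$-Lipschitz in each coordinate and does not depend on the signs. If $F$ is the law of $Z_i$, the Wasserstein distance between $Z_i+\Delta_i$ and $Z_i$ is
\[
\tfrac12\int|F(z-\eta)+F(z+\eta)-2F(z)|\,dz\le\tfrac12\eta^2\|F''\|_1\le\eta/40 .
\]
So the means of the two reports differ by at most $b\eta/40$. By Gaussian concentration in $\bm Z$ and bounded differences in $\bm\Delta$, each report is sub-Gaussian with variance proxy $401b\eta^2$. Hence
\[
P\big(\Psi(\bm Z+\bm\Delta)-\Psi(\bm Z)>b\eta/10\big)\le4\exp(-cb).
\]

For $C_0$ large, with probability at least $3/4$ no such event occurs for any of the $2m$ reports of any block. Each block then increases $e$ by at most $b\eta/10$. The excess at the first state is at most $H\eta/10+\eta bJ=\frac1{10}+\frac1{80}<\frac18$, which proves the claim.

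\medskip\noindent\textit{The decision.}
Replace corridor $+$ by its copy and raise its entry reward by $1/8$. With probability at least $3/4$, this lowers no target of action $j$ at the root. The law of the modified gadget does not depend on $j$, so it selects $j$ with probability $1/2$. The actual root therefore errs with probability at least $1/4$.

A lap passes $m$ roots and has $m(H+1)$ steps. The expected loss of gain is thus at least $3/(32(H+1))$. Some fixed choice of the signs and of the actions $j$ attains this bound.

\medskip\noindent(2) We use increasing underestimates, as in \cite{Sidford}. Put $\gamma=1-\varepsilon$ and $V_0=0$. Run $I=\lceil\varepsilon^{-1}\log(1/\varepsilon)\rceil$ phases of $O(\varepsilon^{-2}\log(SA/\varepsilon))$ sweeps each. In phase $i=0,\dots,I-1$, let $\hat Q_i$ be the sample mean of $r+\gamma V_i(s')$, and set
\[
V_{i+1}=\max\big\{V_i,\ \max_a\hat Q_i(\cdot,a)-\varepsilon\big\}.
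\]
The score of action $a$ is $\max_i\hat Q_i(s,a)$. This scheme is monotone and nonexpansive.

Put $u_i=g^*(1-\gamma^i)/\varepsilon$. We show by induction that
\[
h^*+u_i-3\le V_i\le h^*+u_i .
\]
This holds for $i=0$. If it holds for $i$, the targets of phase $i$ lie in an interval of length $5$. By Hoeffding's inequality, all entries of $\hat Q_i$ are then within $\varepsilon$ of their means, except with probability $\varepsilon/I$. The quantity $\max_a\E[r+\gamma h^*(s')]$ lies between $g^*+h^*-\varepsilon$ and $g^*+h^*$. Since $u_{i+1}=g^*+\gamma u_i\ge u_i$ and $3\gamma+3\varepsilon=3$, the bounds follow for $i+1$.

When all phases are accurate, $0\le V_i\le V_I$ gives $V_I\le r^{\hat\pi}+\gamma P^{\hat\pi}V_I$, where $r^{\hat\pi}$ and $P^{\hat\pi}$ are the mean reward and transition matrix of $\hat\pi$. Average this inequality over any stationary distribution of $P^{\hat\pi}$. The gain is at least $\varepsilon\min_sV_I(s)\ge g^*(1-\gamma^I)-3\varepsilon\ge g^*-4\varepsilon$. $\blacksquare$

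\end{document}
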